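\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rep}{\mathcal{R}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\diag}{diag}

\title{Counting the templates of a neuronal sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequence of spikes is commonly summarized by a template, the ordering of its
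neurons by center of mass. Roth showed that the centers of mass are obtained by
applying the transposed skew-bias matrix of the sequence to its firing rates,
and that other rates can induce other templates. We ask how many templates,
without ties, one sequence on $n\ge2$ active neurons can induce. The maximum is
$n!$ for odd $n$ and $n!-(n-1)!$ for even $n$, and we describe all maximal sets
of induced templates (Theorem~\ref{thm:parity}). For odd $n\ge3$, a shortest
sequence inducing every template has exactly $(5n-1)/2$ spikes, except that
$13$ are needed when $n=5$ (Theorem~\ref{thm:length}).

We then consider noise. If the centers of mass must be separated by $\eps$,
where $0<\eps\le1/n$, the maximum becomes $\min\{n,1/(n\eps)\}^n$ up to a factor
$e^{O(n)}$ (Theorem~\ref{thm:margin}). Finally, there is a sequence for which
multinomial fluctuations of the rates make all templates equally likely in the
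large-sample limit if and only if $n\equiv3\pmod4$ or $n$ is an odd square
(Theorem~\ref{thm:impartial}).
\end{abstract}

\section{Order and rate in neuronal activity}

\subsection{Templates and firing rates}

Hippocampal place cells fire in succession while a rat runs along a track, and
related orders of firing reappear while the animal pauses \cite{Diba}. To compare
such events, one often reduces each of them to a template by sorting the neurons
according to the average positions of their spikes.

Roth \cite{Roth} proposed to keep more information. His skew-bias matrix records,
for each pair of neurons, how strongly one tends to precede the other. He proved
that this matrix and the firing rates together determine the centers of mass. He
then held the matrix fixed and let the rates vary \cite[Section~3.1]{Roth}. A
pure sequence, in which each neuron fires in one uninterrupted burst, gives the
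same template for all positive rates. For other sequences, changing the rate of
one neuron can reorder the rest.

A sequence therefore carries a whole repertoire of templates, from which the
firing rates select one. The size of this repertoire measures how much variation
in order can be produced by rates alone, with no change in any pairwise bias.
Our aim is to find out how large it can be.

\subsection{Related work}

The construction of induced templates is Roth's, and we know of no earlier
attempt to count them. Similar counts are known in other models. Saari
\cite{Saari} showed that one voting profile can produce as many as $n!-(n-1)!$
strict rankings when the positional scoring rule varies. The closest work is that
of Kamiya, Takemura and Terao \cite{KTT}, who classified the sets of rankings met
by a generic affine slice of the braid arrangement. Their sets turn out to be our
maximal repertoires when $n$ is even. The role of parity goes back to Kaplansky
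\cite{Kaplansky}, who showed that a symmetric zero-sum game whose optimal
strategy is unique and has full support must have odd order; see also
\cite{Brandl}.

A sequence can also be read as a set of dice, whose faces are the positions of
the spikes. Cyclic biases then correspond to nontransitive dice \cite{ST,SS}. In
that language, Theorem~\ref{thm:length} finds, for every odd $n\ge3$, the least
total number of faces on $n$ dice without ties for which the game of choosing a
die has a unique optimal strategy and that strategy uses every die. Other
borrowed ideas are credited where they are used.

\subsection{Summary of paper}

Section~\ref{sec:basic} defines repertoires and builds some sequences that we
will need. In Section~\ref{sec:largest} we determine the largest repertoires
(Theorem~\ref{thm:parity}) and study the number of spikes needed to produce them
(Theorem~\ref{thm:length}). That number is found exactly for odd $n$; for even
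$n$ we place it between $5n/2-1$ and $3n+O(\sqrt n)$ when $n\ge4$.
Section~\ref{sec:noise} counts the templates that can be induced with a
prescribed margin (Theorem~\ref{thm:margin}) and determines when sampling noise
in the rates can produce a uniformly random template
(Theorem~\ref{thm:impartial}).

\section{The repertoire of a sequence}\label{sec:basic}

\subsection{Induced templates}

The neurons are the elements of $[n]$, with $n\ge2$. A \emph{sequence} $\s$ is a
finite list of neurons, whose entries are called \emph{spikes}. We always assume
that every neuron spikes. Write $c_i$ for the number of spikes of $i$, and
$c_{ij}$ for the number of pairs consisting of a spike of $i$ and a later spike
of $j$. Put $\kappa_{ij}=c_{ij}-c_{ji}$. The \emph{skew-bias matrix}
$B=B(\s)=[\beta_{ij}]$ has entries
\begin{equation}\label{eq:beta}
\beta_{ij}=\frac{\kappa_{ij}}{c_ic_j}=\mathbb{E}\,\sign(X_j-X_i),
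\end{equation}
where $X_1,\dots,X_n$ are independent and $X_i$ is the position of a uniformly
chosen spike of $i$.

A \emph{firing-rate vector} is a point of
$\Delta=\{\rho\in\R^n:\rho_i\ge0,\ \sum_i\rho_i=1\}$. The \emph{centers of mass
induced by $\rho$} are the coordinates of
\[
\gamma_\s(\rho)=B(\s)^T\rho .
\]
The sequence's own firing-rate vector $\rho(\s)$ is proportional to
$(c_1,\dots,c_n)$. We write $\one$ for the all-ones vector and call a vector
\emph{zero-sum} if it is orthogonal to $\one$.

\begin{definition}
A \emph{template} is an ordering $\tau=(\tau_1,\dots,\tau_n)$ of $[n]$. Let
$C_\tau=\{x\in\R^n:x_{\tau_1}<\dots<x_{\tau_n}\}$. The \emph{repertoire} of a
real skew-symmetric matrix $A$ is
\[
\Rep(A)=\{\tau: A^T\rho\in C_\tau\text{ for some }\rho\in\Delta\}.
\]
We put $\Rep(\s)=\Rep(B(\s))$ and say that $\s$ \emph{induces} these templates.
A sequence is \emph{complete} if it induces all $n!$ templates.
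\end{definition}

Since $C_\tau$ is open, allowing only positive rates gives the same repertoire.

\begin{example}\label{ex:seven}
For $\s=3221332$ we have $\beta_{12}=-1/3$, $\beta_{13}=1/3$ and
$\beta_{23}=-1/9$, so
\[
\gamma_\s(\rho)=\tfrac19\,(3\rho_2-3\rho_3,\ \rho_3-3\rho_1,\ 3\rho_1-\rho_2).
\]
This sequence is complete:
\[
\begin{array}{l|cccccc}
\rho\text{ proportional to}&(1,0,3)&(0,0,1)&(1,0,0)&(1,3,0)&(0,1,1)&(0,1,0)\\ \hline
\text{template}&123&132&213&231&312&321
\end{array}
\]
\end{example}

Changing the rates can be pictured as stretching the spikes.

\begin{lemma}\label{lem:tiling}
Give each spike of neuron $j$ an interval of length $2\rho_j/c_j$, and tile
$[-1,1]$ with these intervals in the order of the spikes. Then
$\gamma_\s(\rho)_i$ is the average of the midpoints of the intervals of $i$.
\end{lemma}

\begin{proof}
If $\s=(s_1,s_2,\dots)$, the $p$th interval has midpoint
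$\sum_q(\rho_{s_q}/c_{s_q})\sign(p-q)$. Averaging over the spikes of $i$ gives
$\sum_j\rho_j\beta_{ji}$.
\end{proof}

For $\rho=\rho(\s)$ the intervals have equal lengths, and we recover Roth's
formula for the ordinary centers of mass.

\subsection{Building sequences}

We write $i^L$ for $L$ consecutive spikes of $i$, and $\mathbf u^T$ for the
reverse of $\mathbf u$. Reversal negates $\kappa_{ij}$, so a palindrome has
$\kappa_{ij}=0$. For a concatenation,
\begin{equation}\label{eq:concat}
\kappa_{ij}(\mathbf{uv})=\kappa_{ij}(\mathbf u)+\kappa_{ij}(\mathbf v)
+c_i(\mathbf u)c_j(\mathbf v)-c_j(\mathbf u)c_i(\mathbf v).
\end{equation}
The next lemma is the voting construction of McGarvey and Debord
\cite{McGarvey,Debord}, written for sequences.

\begin{lemma}\label{lem:direction}
If $A=[a_{ij}]$ is rational and skew-symmetric, there is a sequence with equal
spike counts whose skew-bias matrix is a positive multiple of $A$.
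\end{lemma}

\begin{proof}
We may assume that $A$ is integral. For $i\ne j$, let $\mathbf u$ list the other
neurons once each. In the block $ij\,\mathbf u\,\mathbf u^T\,ij$, every neuron
spikes twice, $\kappa_{ij}=-\kappa_{ji}=2$, and all other entries of $\kappa$
vanish. Start with $12\cdots n\,n\cdots21$ and append $a_{ij}$ copies of this
block for each positive entry $a_{ij}$. By \eqref{eq:concat}, the result has
$\kappa=2A$.
\end{proof}

We will twice need a more specific ingredient. On an odd number $m=2k+1\ge3$ of
neurons, let
\[
\p_1=(k+1,1,k+2,2,\dots,2k,k,2k+1),\qquad
\p_2=(k,k-1,\dots,1,2k+1,2k,\dots,k+1).
\]
These lists order each of the sets $[k]$ and $[m]\setminus[k]$ oppositely. If
$i\le k<j$, then $i$ precedes $j$ in $\p_2$, and it does so in $\p_1$ exactly when
$j-i>k$. Hence
\begin{equation}\label{eq:G}
\kappa_{ij}(\p_1)+\kappa_{ij}(\p_2)=2g_{ij},\qquad
g_{ij}=\begin{cases}\sign(j-i),&|j-i|>k,\\0,&|j-i|\le k.\end{cases}
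\end{equation}
We write $\langle t\rangle$ for the residue of $t$ modulo $m$ that lies in
$[-k,k]$. Thus $\langle j-i\rangle=j-i-mg_{ij}$.

\section{The largest repertoires}\label{sec:largest}

\subsection{Odd and even numbers of neurons}

Example~\ref{ex:seven} shows that on three neurons a bias matrix may place no
restriction at all on the template.

\begin{question}
How many templates can a sequence on $n$ neurons induce, and which templates can
be induced together?
\end{question}

The answer involves the following sets.

\begin{definition}
For a nonzero zero-sum vector $y$, let
\[
T(y)=\{\tau:y_{\tau_1}+\dots+y_{\tau_k}>0\text{ for some }k<n\}.
\]
We call $y$ \emph{generic} if $\sum_{i\in I}y_i\ne0$ for every nonempty proper
subset $I$ of $[n]$.
\end{definition}

Note that $T(y)\subseteq T(y')$ for every generic $y'$ close enough to $y$. Also,
$T(y)$ depends only on the signs of the subset sums, so a generic $y$ may always
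be taken rational.

\begin{theorem}\label{thm:parity}
If $n$ is odd, there is a complete sequence on $n$ neurons. If $n$ is even, the
repertoires of sequences that are maximal under inclusion are exactly the sets
$T(y)$ with $y$ generic, and each contains $n!-(n-1)!$ templates.
\end{theorem}

The proof uses two preliminary results. The first is essentially
\cite[Lemma~3.1]{KTT} combined with the classical cycle lemma. A \emph{rotation}
of $\tau$ is a template $(\tau_{k+1},\dots,\tau_n,\tau_1,\dots,\tau_k)$ with
$0\le k<n$.

\begin{lemma}\label{lem:T}
Let $y$ be a nonzero zero-sum vector. If $\tau\in T(y)$, then $y\cdot x<0$ for
some $x\in C_\tau$. Otherwise $y\cdot x>0$ for all $x\in C_\tau$. If $y$ is
generic, exactly one rotation of each template lies outside $T(y)$, and so
$|T(y)|=n!-(n-1)!$.
\end{lemma}

\begin{proof}
Put $S_k=y_{\tau_1}+\dots+y_{\tau_k}$. These sums are not all zero, and
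\[
y\cdot x=-\sum_{k=1}^{n-1}S_k\,(x_{\tau_{k+1}}-x_{\tau_k}).
\]
On $C_\tau$ the differences take arbitrary positive values, which proves the
first two claims. If $y$ is generic, then $S_0=0,S_1,\dots,S_{n-1}$ are distinct.
The rotation starting at $\tau_{k+1}$ lies outside $T(y)$ exactly when $S_k$ is
the largest of them.
\end{proof}

\begin{proposition}\label{prop:complete}
Let $A$ be real and skew-symmetric. If $\ker A$ is spanned by a vector with
positive coordinates, then $n$ is odd and $\Rep(A)$ contains every template.
Otherwise $\Rep(A)\subseteq T(y)$ for some generic $y$.
\end{proposition}

\begin{proof}
Consider the polyhedral cone $K=A^T\R^n_{\ge0}+\R\one$.

Suppose that $\ker A$ is spanned by $v>0$. The rank $n-1$ of $A$ is even, so $n$
is odd. Any vector becomes nonnegative after adding a multiple of $v$, so
$A^T\R^n_{\ge0}=v^\perp$. Since $\one\notin v^\perp$, we get $K=\R^n$. Thus any
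$x\in C_\tau$ has the form $A^Tr+c\one$ with $r\ge0$, and $r\ne0$ because $x$ is
not constant. Normalizing $r$ shows that $\tau\in\Rep(A)$.

Conversely, suppose that $K=\R^n$. Write $-A^T\one=A^Tr+c\one$ with $r\ge0$, and
put $v=r+\one>0$. Then $A^Tv=-c\one$, and $v^TA^Tv=0$ forces $c=0$. Moreover
$K=\R^n$ requires $A$ to have rank at least $n-1$. So $v$ spans the kernel.

If the kernel is not spanned by a positive vector, we therefore have $K\ne\R^n$,
and some $y\ne0$ satisfies $y\cdot x\le0$ on $K$. This $y$ is zero-sum because
$\pm\one\in K$. Lemma~\ref{lem:T} gives $\Rep(A)\subseteq T(y)$, and we finish by
perturbing $y$ to a generic vector.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:parity}]
If $W$ is a subspace of $\R^n$ with a rational basis $w_1,\dots,w_{2d}$, then
\[
A_W=\sum_{i=1}^d\bigl(w_{2i-1}w_{2i}^T-w_{2i}w_{2i-1}^T\bigr)
\]
is rational and skew-symmetric, has kernel $W^\perp$, and maps $W$ onto itself.
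For odd $n$, take $W=\one^\perp$ and apply Lemma~\ref{lem:direction} and
Proposition~\ref{prop:complete}.

Let $n$ be even. By Proposition~\ref{prop:complete}, every repertoire lies in
some $T(y)$ with $y$ generic. These sets all have the same size, so it is enough
to realize each of them. Take $y$ rational and let $W=\{\one,y\}^\perp$, which has
even dimension. For a small rational $\delta>0$, put
$A=A_W+\delta(y\one^T-\one y^T)$. For $\rho\in\Delta$,
\[
A^T\rho=A_W^T\rho-\delta y+\delta(y\cdot\rho)\one .
\]
Hence $y\cdot A^T\rho=-\delta|y|^2<0$, and $\Rep(A)\subseteq T(y)$.

Now let $\tau\in T(y)$, and choose $x\in C_\tau$ with $y\cdot x<0$. After
subtracting a constant vector and rescaling, $x=w-y$ with $w\in W$. The set
$A_W^T\Delta$ contains a neighborhood of $0$ in $W$, since $\Delta$ contains
$\one/n+w'$ for all small $w'\in W$. For small $\delta$ we can therefore solve
$A_W^T\rho=\delta w$ with $\rho\in\Delta$. Then $A^T\rho$ differs from $\delta x$
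by a constant vector, so $\tau\in\Rep(A)$. One $\delta$ serves for the finitely
many $\tau$, and Lemma~\ref{lem:direction} gives a sequence with repertoire
$T(y)$.
\end{proof}

By \cite[Proposition~3.2]{KTT}, the sets $T(y)$ with $y$ generic correspond
bijectively to the chambers cut out of $\one^\perp$ by the hyperplanes
$\sum_{i\in I}y_i=0$. The counts in \cite[Lemma~5.3]{KTT} then show that there
are $32$ maximal repertoires on four neurons and $11292$ on six.

The theorem has a simple meaning for place cells on a circular track, where laps
starting at different cells give the rotations of one template.

\begin{corollary}
Any $n-1$ templates are induced by a common sequence. The $n$ rotations of a
template are induced by a common sequence if and only if $n$ is odd, and such a
sequence must be complete.
\end{corollary}

\begin{proof}
The second claim follows from Lemma~\ref{lem:T},
Proposition~\ref{prop:complete} and Theorem~\ref{thm:parity}. For the first, we
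may assume that $n$ is even. Each $C_\tau\cap\one^\perp$ is open in $\one^\perp$,
so we can choose linearly independent zero-sum vectors $x_\tau\in C_\tau$ for the
given templates. Some zero-sum $y$ has $y\cdot x_\tau=-1$ for all of them. The
templates lie in $T(y)$, and hence in a maximal repertoire.
\end{proof}

Roth breaks ties between centers of mass by the labels of the neurons. This
convention does not change the maximum. With $e=(1,2,\dots,n)^T$ and a small
$\delta>0$, every ordering obtained in that way lies in the repertoire of the
skew-symmetric matrix $B+\delta(\one e^T-e\one^T)$, to which
Proposition~\ref{prop:complete} applies.

\subsection{The number of spikes}

The sequences supplied by Lemma~\ref{lem:direction} can be very long, and one
might hope that short sequences have small repertoires. In fact, about three
spikes per neuron are already enough for the maximum.

\begin{definition}
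Let $\Lambda(n)$ be the least length of a sequence on $n$ neurons that induces the
maximum number of templates, namely $n!$ for odd $n$ and $n!-(n-1)!$ for even $n$.
\end{definition}

\begin{theorem}\label{thm:length}
For odd $n\ge3$,
\[
\Lambda(n)=\begin{cases}13,&n=5,\\ (5n-1)/2,&n\ne5.\end{cases}
\]
For even $n\ge4$, we have $5n/2-1\le\Lambda(n)\le3n+O(\sqrt n)$.
\end{theorem}

We start with the lower bound.

\begin{lemma}\label{lem:lower}
Let $n\ge3$, let $\s$ induce the maximum number of templates, and let $I$ be the
set of neurons with at most two spikes. Then $\beta_{ij}=0$ for $i,j\in I$, at
most one neuron has a single spike, and $|I|\le n/2$. Consequently
$\Lambda(n)\ge\lceil5n/2\rceil-1$.
\end{lemma}

\begin{proof}
Let $f_i\le l_i$ be the positions of the first and last spikes of $i\in I$. If
$f_i<f_j$ and $l_i<l_j$, then Lemma~\ref{lem:tiling} gives
$\gamma_\s(\rho)_i\le\gamma_\s(\rho)_j$ for all $\rho$. This leaves at most
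$n!/2<n!-(n-1)!$ templates. So the ranges $[f_i,l_i]$ are nested. It follows that
$\beta_{ij}=0$ on $I$ and that at most one range is a point.

Suppose that $|I|>n/2$. The columns of $B$ indexed by $I$ lie in a space of
dimension $n-|I|<|I|$, so $B$ has a nonzero kernel vector supported on $I$. If $n$
is odd, the kernel is spanned by a positive vector. Then $I=[n]$ and $B=0$, which
is impossible. If $n$ is even, the kernel has even dimension and so contains a
nonzero zero-sum vector $y$. Then $y\cdot B^T\rho=0$ for all $\rho$, and
$\Rep(\s)\subseteq T(y)\cap T(-y)$. The complements of $T(y)$ and $T(-y)$ are
disjoint and have at least $(n-1)!$ elements each, which is again a
contradiction.

The length of $\s$ is therefore at least $3n-|I|-1\ge\lceil5n/2\rceil-1$.
\end{proof}

To attain this bound, we lay out the intervals of the three-spike neurons first
and let the remaining neurons fill the gaps. A \emph{balanced triple} consists of
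three closed intervals of equal positive length whose midpoints sum to zero.

\begin{lemma}\label{lem:fill}
Suppose that the intervals of $k+1$ balanced triples have disjoint interiors, and
that the components of their union are $\pm U_1,\dots,\pm U_k$, where
$0<U_1<\dots<U_k$. Let $E_{rj}$ be the number of intervals of the $j$th triple in
$U_r$ minus the number in $-U_r$. If the matrix $E$ has rank $k$, there is a
complete sequence on $2k+1$ neurons with $5k+2$ spikes.
\end{lemma}

\begin{proof}
Assign a neuron $b_j$ to the $j$th triple and a neuron $a_1$ to the central gap.
For $2\le r\le k$, assign a neuron $a_r$ to the gap between $U_{r-1}$ and $U_r$
and to its mirror image. Reading from left to right gives a sequence with
$3(k+1)+2k-1=5k+2$ spikes. After rescaling, the intervals form a tiling as in
Lemma~\ref{lem:tiling} in which every center of mass is zero. So $\ker B$
contains a positive vector.

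Listing the neurons $a_r$ first, we have
\[
B=\begin{bmatrix}0&M\\-M^T&S\end{bmatrix},\qquad
M_{rj}=\frac13\sum_{t\ge r}E_{tj},
\]
and $M$ has rank $k$. If $(x,z)\in\ker B$, then $Mz=0$ confines $z$ to a line, and
$M^Tx=Sz$ determines $x$ from $z$. The kernel is thus one-dimensional, and
Proposition~\ref{prop:complete} applies.
\end{proof}

\begin{lemma}\label{lem:triples}
Triples as in Lemma~\ref{lem:fill} exist for every $k\ge3$.
\end{lemma}

\begin{proof}
Let $w=1$ if $k$ is odd and $w=2$ if $k$ is even. Put
\[
q=\frac{k+w+2}{2}\ge w+2,\qquad h=q-\frac{3w}{2}\ge1,\qquad
u_i=h+i-\frac12,\qquad U_1=\Bigl[h,\ 2q-\frac w2\Bigr].
\]
The interval $U_1$ has length $q+w$. Moving away from the origin, tile $U_1$ by
two intervals of length $w$ followed by $q-w$ unit intervals. Likewise, tile
$-U_1$ by $q$ unit intervals followed by one interval of length $w$. The first
two intervals in $U_1$ and the last one in $-U_1$ form a balanced triple, because
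$2h+2w=h+q+w/2$. Call it the special triple.

The other $2q-w=k+2$ intervals have unit length. List their midpoints as
$e_1,\dots,e_{k+2}$ in the order
\[
u_{q+w},u_{q+w-1},\dots,u_{2w+1};\qquad -u_1;\qquad
-u_{2w+1},\dots,-u_q;\qquad -u_2,\dots,-u_{2w},
\]
where the third group is empty if $q=2w$. They sum to zero, since
$u_{q+1}+\dots+u_{q+w}$ and $u_1+\dots+u_{2w}$ both equal $F=2w(h+w)$. Let
$d_j=e_1+\dots+e_j$, and add unit intervals with midpoints $\pm d_2,\dots,\pm d_k$.
We obtain $k$ further balanced triples, with midpoints
\begin{equation}\label{eq:chain}
(e_1,e_2,-d_2),\qquad(d_{j-1},e_j,-d_j)\quad(3\le j\le k),\qquad
(d_k,e_{k+1},e_{k+2}).
\end{equation}

We check that each new interval is a separate component. Put
$P_i=F+u_{i+1}+\dots+u_q$ for $2w\le i\le q$.
\begin{itemize}
\item If $w=1$, the numbers $d_2,\dots,d_k$ are $P_i$ and $P_i-u_1$ for
$2\le i\le q-1$. The least is $u_2+u_q=3q-2>2q$.
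\item If $w=2$, they are $P_i$ and $P_i-u_1$ for $4\le i\le q$, together with
$F-u_1-u_2=2q$, which is the least.
\end{itemize}
In both cases the least value exceeds the right endpoint of $U_1$ by more than
$1/2$. When the values are sorted, each consecutive difference is $u_1$, $u_2$, or
$u_i-u_1=i-1$ for some $i>2w$. All of these exceed $1$, as required.

The rows of $E$ belonging to the $k-1$ outer components are differences of the
coordinate vectors of consecutive triples in \eqref{eq:chain}. They are
independent and vanish in the column of the special triple. The row of $U_1$ has
entry $1$ in that column. Hence $E$ has rank $k$.
\end{proof}

Example~\ref{ex:seven} covers $k=1$. The case $k=2$ is a real exception.

\begin{lemma}\label{lem:five}
$\Lambda(5)=13$.
\end{lemma}

\begin{proof}
In $\s=2314145233421$, every neuron has average position $7$, so
$\rho(\s)\in\ker B$. Also,
\[
(\beta_{12},\beta_{13},\beta_{14},\beta_{23},\beta_{24},\beta_{34})
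=\tfrac19(-1,-1,1,1,-1,1).
\]
The leading $4\times4$ block of $B$ has Pfaffian $-1/81$, so $B$ has rank $4$ and
$\s$ is complete.

Suppose that a complete sequence has $12$ spikes. By Lemma~\ref{lem:lower}, it has
a neuron $a_1$ with one spike, a neuron $a_2$ with two, and neurons $b_0,b_1,b_2$
with three each. Use the tiling given by the positive kernel vector, and let $z_j$
be the length of the intervals of $b_j$. The interval of $a_1$ is centered at $0$,
and those of $a_2$ are mirror images. Let $\pm H$ be the outer endpoints of the
latter, and call the intervals beyond $\pm H$ \emph{outer}. Each $b_j$ forms a
balanced triple. It has two intervals on one side of $0$ and a lone interval on
the other side, whose midpoint is the farthest of the three from $0$.

Let $\sigma_j=\pm1$ be the number of intervals of $b_j$ on the right minus the
number on the left. Let $\eta_j$ be the same difference for its outer intervals.
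Then $\eta_j\in\{-1,0,1\}$, since the lone interval is outer whenever any of the
three is. Comparing lengths on the two sides gives $\sigma\cdot z=\eta\cdot z=0$.
The rows of $3B$ indexed by $a_1$ and $a_2$ are $(0,0,\sigma)$ and $(0,0,\eta)$.
They are independent, because no nonzero kernel vector is supported on
$\{a_1,a_2\}$.

After relabeling and reflecting, $\sigma=(1,-1,-1)$. Hence $z_0=z_1+z_2$ and
\[
(\eta_0+\eta_1)z_1+(\eta_0+\eta_2)z_2=0 .
\]
The two coefficients are not both zero, so they have strictly opposite signs.
This forces $\eta_0=0$ and, after exchanging $b_1$ and $b_2$ if necessary,
$\eta_1=1$ and $\eta_2=-1$. Thus $z_2=z_1$ and $z_0=2z_1$.

Neither left interval of $b_1$ is outer, so $H>2z_1$. Each $b_j$ has at most one
outer interval on the right, so $1-H\le4z_1$. Both left intervals of $b_2$ are
outer, so its right interval has midpoint at least $2H+2z_1>H+4z_1\ge1$. This is
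impossible.
\end{proof}

It remains to find short sequences for even $n$.

\begin{lemma}\label{lem:even}
For even $n\ge4$, a sequence with $3n+O(\sqrt n)$ spikes induces every template in
which neuron $n$ is not first.
\end{lemma}

\begin{proof}
Let $m=n-1=2k+1$. By \eqref{eq:concat} and \eqref{eq:G}, the sequence
$(12\cdots m)\,\p_1^T\p_2^T$ has a skew-bias matrix $B$ with entries
$\frac19\sign\langle j-i\rangle$. Thus $B\one=0$, and $x=B^Tr$ satisfies
\[
x_j+x_{j+k}=\tfrac19(r_j-r_{j+k})\qquad(\text{indices modulo }m).
\]
Steps of size $k$ form a single cycle modulo $m$. It follows that $B^T$ is a
bijection on zero-sum vectors, and that for zero-sum $r$,
\[
\|r\|_\infty\le\max_jr_j-\min_jr_j\le\tfrac12\sum_j|r_j-r_{j+k}|\le9\|x\|_1 .
\]
So every zero-sum $x$ with $\|x\|_1<1/(9m)$ equals $B^T\rho$ for a firing-rate
vector $\rho=\one/m+r$ whose coordinates lie in $(0,2/m)$.

Let $L$ be the least positive integer with $L^2>18m$. Replace each spike of neuron
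$1$ by $1^L$, which does not change $B$, and write the result as $1\,\mathbf u$.
The sequence
\[
\s=n^{L-1}\;1\;n\;\mathbf u\;n^L
\]
has $3n+5L-6$ spikes. Its new biases are $\beta_{1n}=\delta:=1/(3L^2)$ and
$\beta_{jn}=0$ for $j\ne1$. Give neuron $n$ rate zero and the other neurons rates
$\rho$ as above. The first $m$ centers of mass are then $x$, and the last one is
$\delta\rho_1\in(0,2\delta/m)$.

If $n$ is last in the desired template, take a very small zero-sum $x$ in the
prescribed order. If $n$ is neither first nor last, choose a zero-sum $x$ in the
prescribed order whose coordinates are negative for the neurons before $n$ and lie
in $(2\delta/m,3\delta/m)$ for the neurons after $n$. Then
$\|x\|_1\le6\delta<1/(9m)$, so the template is induced.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:length}]
Lemma~\ref{lem:lower} gives the general lower bound. It is attained for $n=3$ by
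Example~\ref{ex:seven}, and for odd $n\ge7$ by Lemmas~\ref{lem:fill}
and~\ref{lem:triples}. Lemmas~\ref{lem:five} and~\ref{lem:even} give the remaining
claims.
\end{proof}

Our bounds for even $n$ do not meet, and we leave the following open.

\begin{question}
Is $\Lambda(n)=(5/2+o(1))n$ for even $n$ as well?
\end{question}

\section{Repertoires in the presence of noise}\label{sec:noise}

\subsection{Templates with a margin}

A template means little if the centers of mass that define it are almost tied. We
therefore ask how much of the repertoire survives when they must be kept apart.
Centers of mass lie in $[-1,1]$, so their common separation is at most of order
$1/n$.

\begin{definition}
A sequence induces $\tau$ \emph{with margin $\eps$} if, for some $\rho\in\Delta$,
the vector $x=\gamma_\s(\rho)$ satisfies $x_{\tau_{i+1}}-x_{\tau_i}\ge\eps$ for all
$i<n$. Let $N(n,\eps)$ be the largest number of templates that one sequence on $n$
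neurons induces with margin $\eps$.
\end{definition}

\begin{theorem}\label{thm:margin}
Let $0<\eps\le1/n$ and $\mu=\min\{n,1/(n\eps)\}$. Then
\[
(\mu/500)^n\le N(n,\eps)\le(34\mu)^n .
\]
\end{theorem}

In particular, $N(n,n^{-1-\alpha})=(n!)^{\alpha+o(1)}$ for each fixed
$\alpha\in[0,1]$.

Margins depend on the scale of $B$, so here we need a restriction that
distinguishes bias matrices from general skew-symmetric matrices with entries in
$[-1,1]$. For the latter, $\det(I+B)$ can be as large as $n^{n/2}$, as skew
Hadamard matrices show. For sequences it is much smaller. The reason is a form of
de Bruijn's Pfaffian formula \cite{deBruijn}.

\begin{lemma}\label{lem:det}
Every sequence satisfies $\det(I+B)\le2^{n-1}$.
\end{lemma}

\begin{proof}
With $X_i$ as in \eqref{eq:beta}, let $Y=[\sign(X_j-X_i)]$. Let $J\subseteq[n]$
have even size, and let $Y_J$ and $B_J$ be the corresponding principal
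submatrices. Each term of $\Pf Y_J$ is a product over disjoint pairs of neurons,
so its factors are independent. Hence $\Pf B_J=\mathbb{E}\Pf Y_J$.

After a simultaneous permutation of rows and columns, $Y_J$ has all entries above
the diagonal equal to $1$. Expansion along the first row shows by induction that
this matrix has Pfaffian $1$. So $\Pf Y_J=\pm1$ and $|\Pf B_J|\le1$. Expanding in
principal minors now gives
\[
\det(I+B)=\sum_{|J|\text{ even}}(\Pf B_J)^2\le2^{n-1}.\qedhere
\]
\end{proof}

For the lower bound, we build a sequence in which each firing rate controls a
single difference of centers of mass.

\begin{lemma}\label{lem:wide}
For every odd $m\ge3$, some sequence on $m$ neurons induces all templates with
margin $1/(8m^2)$ and has $|\beta_{ij}|\le1/16$ for all $i,j$.
\end{lemma}

\begin{proof}
Let $m=2k+1$, and concatenate three blocks: a palindrome in which neuron $i$
spikes $2i$ times; the sequence $\p_1\p_2$ with each spike repeated $6m$ times;
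and a palindrome in which neuron $i$ spikes $12m-2i$ times. Every neuron spikes
$24m$ times in all. By \eqref{eq:G}, the middle block contributes $72m^2g_{ij}$ to
$\kappa_{ij}$. By \eqref{eq:concat}, each of the three pairs of blocks contributes
$24m(i-j)$. Hence
\[
\beta_{ij}=\frac{72m\,(mg_{ij}+i-j)}{(24m)^2}=-\frac{\langle j-i\rangle}{8m},
\]
and $|\beta_{ij}|\le1/16$. The difference $\langle t+1\rangle-\langle t\rangle$
equals $1-m$ if $t\equiv k\pmod m$, and $1$ otherwise. So, with indices modulo $m$,
\[
\gamma_\s(\rho)_{j+1}-\gamma_\s(\rho)_j=\frac18\Bigl(\rho_{j-k}-\frac1m\Bigr).
\]
Given a template, let $\pi_j$ be the position of neuron $j$ in it, and put
$\rho_{j-k}=1/m+(\pi_{j+1}-\pi_j)/m^2$. Then $\rho\in\Delta$, and
$\gamma_\s(\rho)_j$ equals $\pi_j/(8m^2)$ plus a constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
Since $N(n,\eps)\le n!\le n^n$, the upper bound will follow once we show that
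$N(n,\eps)\le(34/(n\eps))^n$. Fix a sequence. For each template induced with
margin $\eps$, choose a point of $B^T\Delta$ that witnesses this. Two different
templates order some pair oppositely, so their points differ by at least $\eps$ in
some coordinate. The open cubes of side $\eps$ centered at these points are
therefore disjoint.

Let $\mathcal B$ be the Euclidean unit ball, and put $r=1/(2\sqrt n)$. Each of our
cubes lies in the ball of radius $r$ about its center. The simplex $\Delta$ is
covered by the cubes $(a+[0,1]^n)/n$, where $a$ is a nonnegative integer vector
with sum at most $n$. So $\Delta$ is covered by $\binom{2n}{n}\le4^n$ balls of
radius $r$. Consequently our disjoint cubes are covered by $4^n$ translates of
$r(B^T\mathcal B+\mathcal B)$.

Put $Q=I+B^T$. Skew-symmetry gives $|Qx|^2=|x|^2+|B^Tx|^2$, so both $Q^{-1}$ and
$Q^{-1}B^T=B^TQ^{-1}$ have operator norm at most $1$. Hence
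$B^T\mathcal B+\mathcal B\subseteq2Q\mathcal B$. The volume of $\mathcal B$ is at
most $(2\pi e/n)^{n/2}$, and $\det Q\le2^n$ by Lemma~\ref{lem:det}. The number of
cubes is thus at most
\[
\eps^{-n}\cdot4^n\cdot(2r)^n\cdot2^n\cdot\Bigl(\frac{2\pi e}{n}\Bigr)^{n/2}
=\Bigl(\frac{8\sqrt{2\pi e}}{n\eps}\Bigr)^n\le\Bigl(\frac{34}{n\eps}\Bigr)^n .
\]

We turn to the lower bound. The sequence $12\cdots n$ induces one template with
margin $2/n$, so we may assume that $\mu\ge8$. Let $b$ be the largest odd integer
with $b\le\mu/8$; then $b\ge\mu/24$. Divide the neurons into at most
$n/b+2\le3n/b$ groups, each of odd size at most $b$. On each group use the
sequence of Lemma~\ref{lem:wide}, or a single spike if the group has one neuron.
Concatenate these sequences.

Give each group of size $m$ the total rate $m/n$. In the tiling of
Lemma~\ref{lem:tiling}, that group fills a subinterval of length $2m/n$ with a
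scaled copy of its own tiling. Independently of the other groups, it can be put in
any order with margin
\[
\frac mn\cdot\frac1{8m^2}\ge\frac1{n\mu}\ge\eps .
\]
Its centers of mass stay at least $15/(16n)$ from the ends of the subinterval, so
different groups are also separated by more than $\eps$. Finally,
$m!\ge b^me^{-b}$ by the exponential series. Multiplying over the groups, we obtain
at least $(b/e^3)^n\ge(\mu/500)^n$ templates.
\end{proof}

\subsection{Random firing rates}

Firing rates estimated from finitely many spikes fluctuate. For
$\rho\in\Delta$, let $\hat\rho_\ell$ be the vector of observed frequencies when
$\ell$ spikes are assigned to neurons independently with probabilities $\rho$. A
complete sequence induces every template arbitrarily close to its kernel vector,
so at that vector even small fluctuations can produce any order. The extreme case
is that no order is preferred.

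\begin{definition}
A sequence $\s$ is \emph{impartial at $\rho$} if, for every template $\tau$,
\[
\lim_{\ell\to\infty}\Pr\bigl(\gamma_\s(\hat\rho_\ell)\in C_\tau\bigr)=\frac1{n!}.
\]
\end{definition}

\begin{question}
For which $n$ is there an impartial sequence?
\end{question}

Theorem~\ref{thm:parity} rules out even $n$. There is also an arithmetic
obstruction, because biases are ratios of counts.

\begin{theorem}\label{thm:impartial}
For $n\ge2$, there is a sequence on $n$ neurons that is impartial at some $\rho$ if
and only if $n\equiv3\pmod4$ or $n$ is an odd square. The vector $\rho$ must be
$\one/n$, and the sequence can be chosen with $\rho(\s)=\rho$.
\end{theorem}

Thus impartial sequences exist on $3,7,9,11,15,19,23$ and $25$ neurons, but not on
$5,13,17$ or $21$. We first translate impartiality into an equation.

\begin{proposition}\label{prop:impartial}
A sequence is impartial at $\rho$ if and only if $\rho=\one/n$, $B\one=0$, and
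$B^2=-aI$ on $\one^\perp$ for some $a>0$.
\end{proposition}

\begin{proof}
An impartial sequence is complete. By the law of large numbers, $B^T\rho$ must be
a constant vector, and $\rho^TB^T\rho=0$ shows that the constant is zero. By
Proposition~\ref{prop:complete}, $\rho$ is then positive and spans $\ker B$. The
stated matrix conditions imply the same thing, so we may assume it in both
directions. In particular $n\ge3$.

Let $D=\diag(\rho)$. By the central limit theorem, $\sqrt\ell\,B^T\hat\rho_\ell$
converges in distribution to a centered Gaussian vector $Z$ with covariance
\[
\Sigma=B^T(D-\rho\rho^T)B=B^TDB .
\]
This form is positive definite on $\one^\perp$, so $Z$ almost surely has no ties.
Impartiality therefore means that the ordering of $Z$ is uniformly distributed. We
claim that this is equivalent to the existence of $c>0$ with
\begin{equation}\label{eq:iso}
x^T\Sigma x=c|x|^2\qquad\text{for all }x\in\one^\perp .
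\end{equation}
If \eqref{eq:iso} holds, the projection of $Z$ to $\one^\perp$ is an isotropic
Gaussian, whose law is invariant under permutations of the coordinates.
Conversely, regard any three coordinates $Z_i,Z_j,Z_k$ as the vertices of a
nondegenerate triangle in $L^2$. The Gaussians $Z_j-Z_i$ and $Z_k-Z_i$ have
opposite signs with probability $\theta/\pi$, where $\theta$ is the angle at $Z_i$.
For a uniform ordering this probability is $1/3$, so every such triangle is
equilateral. Hence all the variances $\operatorname{Var}(Z_i-Z_j)$ with $i\ne j$
are equal. This gives \eqref{eq:iso}, because
$x^T\Sigma x=-\frac12\sum_{i,j}x_ix_j\operatorname{Var}(Z_i-Z_j)$ for zero-sum $x$.

Next we show that \eqref{eq:iso} forces equal rates. Let
$v=(\sqrt{\rho_1},\dots,\sqrt{\rho_n})$ and $S=D^{1/2}BD^{1/2}$. The matrix $S$ is
skew-symmetric with kernel $\R v$, so every eigenvalue of $S^TS$ on $v^\perp$ has
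even multiplicity. If $x\in v^\perp$, then $D^{1/2}x$ is zero-sum, and
\eqref{eq:iso} gives $|Sx|^2=c\,x^TDx$. Let $D'$ be the operator on $v^\perp$ that
applies $D$ and then projects orthogonally to $v^\perp$. We have shown that
$cD'=S^TS$ on $v^\perp$, so $D'$ has no simple eigenvalue.

Suppose that the $\rho_i$ are not all equal. Between two consecutive distinct
values among them, the function $\sum_i\rho_i/(\rho_i-\lambda)$ runs from $-\infty$
to $+\infty$, so it has a zero $\lambda$. A vector $x\in v^\perp$ satisfies
$D'x=\lambda x$ exactly when $(D-\lambda I)x\in\R v$. The vector
$(D-\lambda I)^{-1}v$ lies in $v^\perp$ by the choice of $\lambda$, and so it spans
this eigenspace. Thus $\lambda$ is a simple eigenvalue, a contradiction.

Finally, when $\rho=\one/n$ we have $\Sigma=-B^2/n$, and \eqref{eq:iso} says that
$B^2=-cnI$ on $\one^\perp$.
\end{proof}

What remains is a question about rational quadratic forms. The argument is of the
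kind used by Schoenberg for regular simplices \cite{Schoenberg} and by Bruck and
Ryser for projective planes \cite{BR}. The quaternion and octonion matrices below
are standard in the theory of orthogonal designs \cite{GS}.

\begin{proof}[Proof of Theorem~\ref{thm:impartial}]
Let $V$ be the space of zero-sum vectors in $\Q^n$. By
Proposition~\ref{prop:impartial} and Lemma~\ref{lem:direction}, it is enough to
decide when $V$ carries a skew-adjoint $\Q$-linear map $A$ with $A^2=-aI$ for some
rational $a>0$. Such a map extends to a rational skew-symmetric matrix by setting
$A\one=0$.

Suppose that $A$ exists. For nonzero $x\in V$, the vectors $x$ and $Ax$ are
orthogonal, and $|Ax|^2=a|x|^2$. Their span and its orthogonal complement are both
invariant under $A$. Repeating this, we find an orthogonal basis
$x_1,Ax_1,\dots,x_d,Ax_d$ of $V$, where $n=2d+1$. Its Gram determinant is $a^d$
times a rational square. The basis of $V$ obtained by subtracting the last
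standard basis vector from each of the others has Gram determinant $n$. So
$n/a^d$ is a rational square. If $n\equiv1\pmod4$, then $d$ is even and $n$ is a
square.

For the converse, note that distinct rational vectors $u,u'$ of equal length are
exchanged by a rational orthogonal map, the reflection in $(u-u')^\perp$. If $n$ is
an odd square, then $\one/\sqrt n$ is a rational unit vector. Hence $V$ is
isometric to $\Q^{n-1}$, where we can take $A$ to be a direct sum of copies of
$\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$.

Let $n\equiv3\pmod4$. If $n\equiv3\pmod8$, then $n$ is a sum of three squares by
Legendre's theorem, so some imaginary quaternion with integer coordinates has
squared length $n$. If $n\equiv7\pmod8$, Lagrange's four-square theorem gives such
an imaginary octonion. Left multiplication by this element is a skew-symmetric
integer matrix with square $-nI$. Its order is $4$ or $8$, respectively, and
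divides $n+1$. Taking a direct sum, we get a rational skew-symmetric matrix $W$ of
order $n+1$ with $W^2=-nI$.

Let $f$ be the last standard basis vector of $\Q^{n+1}$. Then $Wf$ lies in
$f^\perp=\Q^n$ and has the same length as $\one\in\Q^n$. After conjugating $W$ by a
rational orthogonal map fixing $f$, we may assume that $Wf=\one$. Then $W$
preserves the span of $f$ and $\one$, and hence its orthogonal complement $V$. The
restriction of $W$ to $V$ is the required map.
\end{proof}

\end{document}
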